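# THREE POINTS SUFFICE FOR MONOTONE LIPSCHITZ EXTENSION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subgradient extragradient methods evaluate an operator outside the feasible set. This raises the question of when a monotone Lipschitz operator given on a set extends to the whole space with both properties. We answer it for arbitrary subsets of the Euclidean plane, up to a universal factor in the Lipschitz constant. If the restriction to every three points has a monotone $L$-Lipschitz extension, then the operator has a monotone $CL$-Lipschitz extension. The condition on three points is explicit: it compares the second complex divided difference with the rate at which the operator increases the perimeter of the triangle. The set need not be convex, and the operator need not be strongly monotone. Two points do not suffice in the plane, and three do not suffice in any higher dimension. The result follows from a dimension-free sufficient condition for extension in Hilbert space, proved with random walks on finite networks.

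## 1. Introduction

Let $S$ be a non-empty subset of a real Hilbert space $\mathbb H$, and let $F:S\to\mathbb H$. For $x,y\in S$ put
$$d_{xy}=\|x-y\|,\qquad q_{xy}=\langle F(x)-F(y),x-y\rangle,\qquad s_{xy}=q_{xy}/d_{xy}.$$
Throughout, a quotient with zero denominator is read as $0$. The operator $F$ is *monotone* if $q_{xy}\ge0$ for all $x,y$. We study the following extension problem:
$$\text{Find a monotone Lipschitz }\widetilde F:\mathbb H\to\mathbb H\text{ with }\widetilde F=F\text{ on }S.\tag{ME}$$
Define
$$\Pi(x,y,z)=s_{xy}+s_{yz}+s_{zx}.$$
If the points move with velocity $F$, this is the rate of change of the perimeter of the triangle $xyz$. For $L>0$ we consider two conditions:

(t1) $F$ is monotone and $L$-Lipschitz on $S$.

(t2) For all distinct $x,y\in S$ there is an affine $L$-Lipschitz map $A_{xy}:\mathbb H\to\mathbb H$ such that
$$d_{xy}\,\|F(z)-A_{xy}(z)\|^2\le L\,d_{xz}\,d_{yz}\,\Pi(x,y,z),\quad\forall z\in S.$$

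Condition (t2) forces $A_{xy}$ to agree with $F$ at $x$ and $y$.

Problem (ME) arises from the subgradient extragradient method of Censor, Gibali and Reich [1], whose iterates may leave the feasible set $\mathbb K$. In the strongly convergent scheme of Muangchoo [2], for example, the monotonicity and Lipschitz-type hypotheses are imposed on $\mathbb K$. The operator in [2, Corollary 4.2] is defined only there, yet it is evaluated at points that need not lie in $\mathbb K$. One would like to know when the hypotheses can be assumed on the whole space without loss of generality.

Either property alone can be extended, by the theorems of Kirszbraun [3] and Minty [4]. Ryu, Taylor, Bergeling and Giselsson [5, Proposition 3] showed, with three points in the plane, that the two together cannot. They also point out that their performance estimation method loses its tightness guarantee for the extragradient method, because their interpolation results for such classes cover only two points. Stronger necessary conditions are derived in [6].

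For smooth functions, extension problems are solved by *finiteness principles*, which reduce them to subsets of bounded size. These begin with Whitney's divided difference criterion on the line [7] and include the theorems of Fefferman [8] and of Fefferman and Shvartsman [9]. They do not cover (ME), where an inequality between the values at every two points must be preserved exactly.

This leads to the following question: *can the solvability of* (ME) *be recognized from boundedly many points at a time?*

We show that in the plane it can. Identify $\mathbb R^2$ with $\mathbb C$, and write
$$F[x,y,z]=\frac{F(x)}{(x-y)(x-z)}+\frac{F(y)}{(y-x)(y-z)}+\frac{F(z)}{(z-x)(z-y)}.$$
Our contributions are as follows.

(i) For every $S\subset\mathbb R^2$, problem (ME) is solvable if and only if, for some $L$, condition (t1) holds and
$$\big|F[x,y,z]\big|^2\,d_{xy}\,d_{yz}\,d_{zx}\le L\,\Pi(x,y,z)\quad\text{for all distinct }x,y,z\in S.\tag{1}$$
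The least such $L$ gives the best Lipschitz constant of an extension within universal factors. Hence three points suffice (Theorem 3.2).

(ii) In every Hilbert space, (t1) and (t2) are sufficient for an extension with constant $C_0L$, where $C_0$ is universal (Theorem 3.1).

(iii) The number three is optimal in the plane, and the three-point principle fails whenever $\dim\mathbb H\ge3$ (Section 5).

We do not optimize $C_0$, and we do not treat criteria with more than three points in higher dimensions.

## 2. Preliminaries

The letter $C$ denotes universal constants. We use two classical results.

**Lemma 2.1.** (Doob [10]) *On a finite measure space with a filtration $(\mathcal F_i)$, every $f\in L^2$ satisfies $\big\|\sup_i|E[f\mid\mathcal F_i]|\big\|_2\le2\|f\|_2$.*

**Lemma 2.2.** (Minimax theorem [11]) *Let $g_1,\dots,g_m$ be real convex functions on a finite-dimensional affine space. If $\inf\sum_it_ig_i\le0$ for all $t_1,\dots,t_m\ge0$, then $\inf\max_ig_i\le0$.*

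The next lemma is a quantitative form of Minty's standard testing argument.

**Lemma 2.3.** *Let $F:\mathbb H\to\mathbb H$ be monotone and $L$-Lipschitz, and let $z=(1-\theta)x+\theta y$ with $\theta\in[0,1]$. Then*
$$\|F(z)-(1-\theta)F(x)-\theta F(y)\|^2\le4L\,\theta(1-\theta)\,q_{xy}.$$

*Proof.* Put $b=(1-\theta)F(x)+\theta F(y)$. For every $w$,
$$0\le(1-\theta)q_{wx}+\theta q_{wy}=\langle F(w)-b,w-z\rangle+\theta(1-\theta)q_{xy}.$$
For $w=z+(b-F(z))/(2L)$, the inner product is at most $-\|b-F(z)\|^2/(4L)$. $\square$

Now let $S$ be finite. A *network with terminals $S$* is a finite connected graph on a vertex set $V\supset S$, with positive symmetric conductances $\kappa_{vw}$ on its edges (see [12]). Put $I=V\setminus S$ and $\kappa_v=\sum_w\kappa_{vw}$. Write $\nabla_ef$ for the increment of $f$ along an edge $e$, and
$$\mathcal E(f,g)=\sum_e\kappa_e\langle\nabla_ef,\nabla_eg\rangle,\qquad\Delta f(v)=\sum_w\kappa_{vw}\big(f(w)-f(v)\big).$$
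We call $f$ *harmonic* if $\Delta f=0$ on $I$. In that case $\mathcal E(f,g)=0$ for every $g$ that vanishes on $S$.

The random walk moves from $v$ to $w$ with probability $\kappa_{vw}/\kappa_v$ and stops on $S$. Let $E_v$ denote expectation for the walk started at $v$, and let $\lambda_v$ be the law of its endpoint. The map $v\mapsto\lambda_v$ is harmonic, and $\lambda_x=\delta_x$ for $x\in S$. Set
$$X(v)=\sum_{x\in S}\lambda_v(x)\,x,\qquad U(v)=\sum_{x\in S}\lambda_v(x)F(x),\qquad T=\mathcal E(X,U).\tag{2}$$

For $v,w\in I$, let $\kappa_wG(v,w)$ be the expected number of visits to $w$ starting from $v$, time $0$ included. For $\nu:I\to[0,\infty)$ put
$$\|\nu\|_G^2=\sum_{v,w\in I}\nu(v)G(v,w)\nu(w).$$
If $f=0$ on $S$ and $-\Delta f=\nu$ on $I$, then $f=G\nu$. Therefore
$$\mathcal E(f,f)=\sum_{v\in I}\nu(v)f(v)=\|\nu\|_G^2.\tag{3}$$

An *excursion* is a path $(v_0,\dots,v_n)$, $n\ge1$, with both ends in $S$ and all other vertices in $I$. Let $\mathbf N$ be the finite measure that gives it the mass
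$$\kappa_{v_0v_1}\prod_{i=1}^{n-1}\frac{\kappa_{v_iv_{i+1}}}{\kappa_{v_i}}.$$
We write $\mathbf N[\cdot]$ for the integral, and $\nu_i=\nu(v_i)/\kappa_{v_i}$ for $0<i<n$. Parts (ii) and (iii) below are forms of Kac's moment formula.

**Lemma 2.4.** *The following statements hold.*

(i) $\mathbf N[q_{v_0v_n}]=2T$. *In particular, $T\ge0$ if $F$ is monotone.*

(ii) *For every function $g\ge0$,*
$$\mathbf N\Big[\sum_{0<i<n}\nu_i\,g(v_i,v_0,v_n)\Big]=\sum_{v\in I}\nu(v)\sum_{x,y\in S}\lambda_v(x)\lambda_v(y)\,g(v,x,y).$$

(iii) *Let $a\ge0$ satisfy $\sum_x\lambda_v(x)a(v,x)\le1$ for all $v\in I$. Let $b(x;\cdot)\ge0$ be functions of a path with $E_w\,b(x;\cdot)\le B$ for all $x\in S$ and $w\in I$. Then*
$$\mathbf N\Big[\sum_{0<i\le j<n}\nu_i\nu_j\,a(v_i,v_0)\,b(v_0;v_j,\dots,v_n)\Big]\le B\|\nu\|_G^2.$$

*Proof.* The mass of the excursions from $x$ to $y$ is $n_{xy}=\sum_w\kappa_{xw}\lambda_w(y)$. It is symmetric in $x,y$, since $\mathbf N$ is invariant under reversal of paths. Hence
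$$T=-\sum_{x\in S}\langle F(x),\Delta X(x)\rangle=\sum_{x,y}n_{xy}\langle F(x),x-y\rangle=\tfrac12\sum_{x,y}n_{xy}q_{xy},$$
which is (i).

By reversal, the initial pieces of excursions from $x$ to $v\in I$ have total mass $\kappa_v\lambda_v(x)$. After such a piece, the excursion continues as the walk from $v$. This gives (ii). Applying the Markov property again at time $j$, we find that the left side of (iii) equals
$$\sum_{v,w\in I}\nu(v)G(v,w)\nu(w)\sum_x\lambda_v(x)\,a(v,x)\,E_w\,b(x;\cdot).\qquad\square$$

## 3. Main results

We first prove an inequality between $X$ and $U$ on every network. We then turn it into an extension by duality. The idea of relating Lipschitz extension to reversible Markov chains through duality is due to Ball [13].

The main difficulty is to avoid a loss proportional to the number of length scales in $S$. The first lemma bounds the number of scales that matter.

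**Lemma 3.1.** *Let $D\ge0$ be a bounded random variable, and let $M_i=E[D\mid\mathcal F_i]$ with $\mathcal F_0$ trivial. Let $(\ell_i)$ be an adapted sequence with $E[\,|D-M_i|\mid\mathcal F_i]\le\ell_i$. Call an index $i$ remote if $M_i\ge4\ell_i>0$, and call $\lfloor\log_2M_i\rfloor$ its scale. Let $N$ be the number of distinct scales of remote indices. If $0$ is remote, then*
$$E\big[DN^2;\ D>2M_0\big]\le C\ell_0.$$

*Proof.* Since $D\le2(D-M_0)$ on $\{D>2M_0\}$, we have
$$E[D;\ D>2M_0]\le2\ell_0.\tag{4}$$
Let $k_0$ be the scale of $0$. Then $N\le N_++5+N_-$, where $N_+$ counts the scales $k\ge k_0+3$ and $N_-$ counts the scales $k\le k_0-3$.

*Large scales.* Let $\tau_k$ be the first remote index of scale $k$, and put $B_k=\{2^{k-1}\le D<3\cdot2^k\}$. Each outcome belongs to at most three of the sets $B_k$.

At a remote index $i$, the event $|D-M_i|\le M_i/2$ has conditional probability at least $1/2$. Thus, on $\{\tau_k<\infty\}$,
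$$E[D\mid\mathcal F_{\tau_k}]\le4E[D1_{B_k}\mid\mathcal F_{\tau_k}].$$
Summing over scales, we get for every stopping time $\sigma$, on $\{\sigma<\infty\}$,
$$E\big[D\cdot\#\{k':\sigma\le\tau_{k'}<\infty\}\mid\mathcal F_\sigma\big]\le12E[D\mid\mathcal F_\sigma].$$
Moreover, $N_+^2\le2\sum_{k\ge k_0+3}\#\{k':\tau_k\le\tau_{k'}<\infty\}$. For $k\ge k_0+3$ we have $B_k\subset\{D>2M_0\}$. Taking $\sigma=\tau_k$ and using (4), we obtain
$$E[DN_+^2]\le24\sum_{k\ge k_0+3}E[D;\tau_k<\infty]\le96\sum_{k\ge k_0+3}E[D;B_k]\le576\,\ell_0.$$

*Small scales.* For $m\ge1$, let $\sigma_m$ be the first index with $M_i<2^{-m-1}M_0$. It is finite whenever $N_-\ge m$. At time $\sigma_m$, the event $D\le M_0/2$ has conditional probability at least $1/2$. Hence
$$P(\sigma_m<\infty)\le2P(D\le M_0/2)\le4\ell_0/M_0.$$
It follows that $E[D;\sigma_m<\infty]\le2^{1-m}\ell_0$, and so
$$E[DN_-^2]\le\sum_{m\ge1}(2m-1)2^{1-m}\ell_0=6\ell_0.$$
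These two bounds and (4) prove the lemma. $\square$

For a network with terminals $S$, define
$$M_v(x)=\sum_y\lambda_v(y)d_{xy},\qquad\ell_v=\sum_x\lambda_v(x)M_v(x),$$
$$\Omega(v)=\frac1{\ell_v}\sum_{x,y,z}\lambda_v(x)\lambda_v(y)\lambda_v(z)\sqrt{q_{xy}\,d_{xz}\,d_{yz}}.$$

**Lemma 3.2.** *Let $S$ be finite and $F$ monotone. For every network with terminals $S$ and every $\nu:I\to[0,\infty)$,*
$$\sum_{v\in I}\nu(v)\Omega(v)\le C\sqrt T\,\|\nu\|_G.$$

*Proof.* We omit the subscript $v$ where possible. By symmetry, at the cost of a factor $2$ we may restrict the sum defining $\Omega$ to pairs with $M(x)\le M(y)$. Put $R(x)=\sum_z\lambda(z)\sqrt{d_{xz}}$, so that $R(x)\le\sqrt{M(x)}$. The triangle inequality gives
$$\sum_z\lambda(z)\sqrt{d_{xz}d_{yz}}\le M(x)+\sqrt{d_{xy}}\,R(x).$$
The right side is at most $3M(x)$ when $d_{xy}\le2M(x)$. Consequently $\Omega\le6\Omega_1+2\Omega_2+2\Omega_3$, where
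$$\begin{aligned}
\Omega_1&=\frac1\ell\sum_{x,y}\lambda(x)\lambda(y)\sqrt{q_{xy}}\,\min\{M(x),M(y)\},\\
\Omega_2&=\frac1\ell\sum_{x:\,M(x)<4\ell}\lambda(x)R(x)\sum_y\lambda(y)\sqrt{q_{xy}d_{xy}},\\
\Omega_3&=\frac1\ell\sum_{x:\,M(x)\ge4\ell}\ \sum_{y:\,d_{xy}>2M(x)}\lambda(x)\lambda(y)\sqrt{q_{xy}d_{xy}M(x)}.
\end{aligned}$$
Along an excursion, write $q=q_{v_0v_n}$, $D=d_{v_0v_n}$, $M_i=M_{v_i}(v_0)$ and $\ell_i=\ell_{v_i}$. Sums over indices run over $0<i<n$. We estimate the three terms separately.

**Term 1.** By Lemma 2.4(ii), $\sum\nu\Omega_1=\mathbf N[\sqrt q\,J]$, where
$$J=\sum_i\nu_i\,\frac{\min\{M_{v_i}(v_0),M_{v_i}(v_n)\}}{\ell_i}.$$
We have
$$J^2\le2\sum_{i\le j}\nu_i\nu_j\,\frac{M_{v_i}(v_0)}{\ell_i}\cdot\frac{M_{v_j}(v_n)}{\ell_j}.$$
By the definition of $\ell_v$, Lemma 2.4(iii) applies with $a(v,x)=M_v(x)/\ell_v$ and $B=1$. Thus $\mathbf N[J^2]\le2\|\nu\|_G^2$. The Cauchy–Schwarz inequality and Lemma 2.4(i) give
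$$\sum\nu\Omega_1\le2\sqrt T\,\|\nu\|_G.$$

**Term 2.** Put
$$Y_v(x)=\frac1{M_v(x)}\sum_y\lambda_v(y)\,d_{xy}\sqrt{s_{xy}}.$$
Then $\Omega_2\le4\sum_{x,z}\lambda(x)\lambda(z)\sqrt{d_{xz}}\,Y(x)$. We apply Lemma 2.4(ii) with $z$ as the endpoint of the excursion, and get
$$\sum\nu\Omega_2\le4\,\mathbf N\Big[\sqrt D\,Y^*\sum_i\nu_i\Big],\qquad Y^*=\max_{1\le i\le n}Y_{v_i}(v_0).$$

Consider the finite measure with density $D$ with respect to $\mathbf N$, and keep each path constant after time $n$. For this measure and $i\ge1$, the number $Y_{v_i}(v_0)$ is the conditional expectation of $\sqrt{s_{v_0v_n}}$ given $v_0,\dots,v_i$. Lemma 2.1 yields
$$\mathbf N[D\,(Y^*)^2]\le4\,\mathbf N[D\,s_{v_0v_n}]=8T.$$
Also $\mathbf N[(\sum_i\nu_i)^2]\le2\|\nu\|_G^2$, by Lemma 2.4(iii) with $a=b=1$. Hence
$$\sum\nu\Omega_2\le16\sqrt T\,\|\nu\|_G.$$

**Term 3.** Define remote indices and their scales as in Lemma 3.1. Let $Z_k$ be the sum of $\nu_i\sqrt{M_i}/\ell_i$ over the remote indices $i$ of scale $k$ that satisfy $D>2M_i$. By Lemma 2.4(ii),
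$$\sum\nu\Omega_3=\mathbf N\Big[\sqrt q\,\sqrt D\sum_kZ_k\Big].\tag{5}$$

Let $N_j$ be the number of distinct scales of remote indices $i\ge j$. For each scale $k$ that occurs, let $r_k$ be the value of $N_j$ at the last remote index $j$ of that scale. The numbers $r_k$ are distinct positive integers, so
$$\Big(\sum_kZ_k\Big)^2\le\frac{\pi^2}6\sum_kr_k^2Z_k^2.$$
If $i\le j$ are remote indices of scale $k$, then $r_k\le N_j$ and $M_j\le2M_i$. Expanding $Z_k^2$ gives
$$D\Big(\sum_kZ_k\Big)^2\le5\sum_{i\le j}\nu_i\nu_j\,\frac{M_i}{\ell_i}\,b_j,\qquad b_j=\frac{DN_j^2}{\ell_j}\,1_{\{j\text{ remote},\ D>2M_j\}}.\tag{6}$$

The quantity $b_j$ depends only on $v_0$ and on $(v_j,\dots,v_n)$. Fix $v_0=x$ and consider the walk from any $w\in I$. Along this walk, $M_v(x)$ is the conditional expectation of $D$, and the triangle inequality gives
$$\sum_y\lambda_v(y)\,|d_{xy}-M_v(x)|\le\sum_{y,z}\lambda_v(y)\lambda_v(z)\,d_{yz}=\ell_v.$$
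Lemma 3.1 therefore shows that $E_w\,b(x;\cdot)\le C$. By Lemma 2.4(iii), the integral of (6) is at most $C\|\nu\|_G^2$. The Cauchy–Schwarz inequality in (5) now gives $\sum\nu\Omega_3\le C\sqrt T\,\|\nu\|_G$. $\square$

**Lemma 3.3.** *There is a universal constant $C_1$ with the following property. Let $S$ be finite with at least two points, and let* (t1) *and* (t2) *hold with $L=1$. Then every network with terminals $S$ satisfies*
$$\sum_e\kappa_e\big(\|\nabla_eU\|-\|\nabla_eX\|\big)_+^2\le C_1T.\tag{7}$$

*Proof.* **Step 1: a concave measure of the distance from affine maps.** For each $A$ in the finite family $\{A_{xy}\}$ and each probability vector $\lambda$ on $S$, put
$$p_A(\lambda)=\sum_z\lambda(z)\|F(z)-A(z)\|,\qquad m_A(\lambda)=\sum_z\lambda(z)\big(F(z)-A(z)\big).$$
Both are linear in $\lambda$, and $\|m_A\|\le p_A$. Define
$$\psi_A=\sqrt{4p_A^2-\|m_A\|^2},\qquad\omega=\min_A\psi_A.$$
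The function $\sqrt{4p^2-\|m\|^2}$ is concave and Lipschitz on the cone $\|m\|\le p$. So $\omega$ is concave and Lipschitz. It vanishes at point masses, because $A_{xy}(x)=F(x)$.

By (t2),
$$d_{xy}\|F(z)-A_{xy}(z)\|\le\sqrt{q_{xy}d_{xz}d_{yz}}+\sqrt{q_{xz}d_{xy}d_{yz}}+\sqrt{q_{yz}d_{xy}d_{xz}}.$$
If $\ell_v>0$, average the inequality $\omega\le2p_{A_{xy}}$ with the weights $\lambda_v(x)\lambda_v(y)d_{xy}/\ell_v$. The result is
$$\omega(\lambda_v)\le6\,\Omega(v).$$
This also holds if $\ell_v=0$, since then $\lambda_v$ is a point mass.

**Step 2: the energy of $\omega$.** Put $f(v)=\omega(\lambda_v)$. Then $f=0$ on $S$, and $\nu=-\Delta f\ge0$ on $I$ by concavity. By (3) and Lemma 3.2,
$$\mathcal E(f,f)=\sum\nu f\le C\sqrt T\,\|\nu\|_G=C\sqrt{T\,\mathcal E(f,f)}.$$
Hence $\mathcal E(f,f)\le CT$, on every network.

For an edge $e=vw$, put $u_e(t)=\omega((1-t)\lambda_v+t\lambda_w)$, $0\le t\le1$. Replace each edge $e$ by a path of $k$ edges of conductance $k\kappa_e$. Harmonic functions are then interpolated linearly, and $T$ does not change. Apply the energy bound to this network and let $k\to\infty$. Since the functions $u_e$ are Lipschitz, we obtain
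$$\sum_e\kappa_e\int_0^1u_e'(t)^2\,dt\le CT.\tag{8}$$

**Step 3: an estimate on one edge.** Write $u=u_e$ and $\delta_e=(\|\nabla_eU\|-\|\nabla_eX\|)_+$. We claim that
$$\delta_e^2\le4\int_0^1(u')^2\,dt+(u^2)'(0+)-(u^2)'(1-).\tag{9}$$
Along the edge, $p_A$ and $m_A$ are affine in $t$. Since $A$ is affine and $1$-Lipschitz, $\|m_A'\|\ge\delta_e$.

Suppose first that $u$ vanishes at an interior point. Then some $p_A$ vanishes on the whole edge. So $u\equiv0$ and $\delta_e=0$, and (9) holds.

Otherwise, $u^2$ is the minimum of finitely many quadratic polynomials that are positive on $(0,1)$. On an open interval where $u=\psi_A$, we have
$$4p_Ap_A'=uu'+\langle m_A,m_A'\rangle,\qquad\text{so}\qquad|p_A'|\le\tfrac12|u'|+\tfrac14\|m_A'\|.$$
It follows that
$$(u^2)''=8(p_A')^2-2\|m_A'\|^2\le4(u')^2-\|m_A'\|^2\le4(u')^2-\delta_e^2.$$
At each of the finitely many break points, $(u^2)'$ jumps downwards. Integration gives (9).

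**Step 4: summation.** Multiply (9) by $\kappa_e$ and sum over the edges. The endpoint terms at a vertex $v$ form the weighted sum of the outgoing derivatives of $u_e^2$. Choose $A$ with $\omega(\lambda_v)=\psi_A(\lambda_v)$. Since $\omega^2\le\psi_A^2$, this sum is at most
$$(\psi_A^2)'(\lambda_v)\Big[\sum_w\kappa_{vw}(\lambda_w-\lambda_v)\Big].$$
If $v\in I$, the bracket vanishes by harmonicity. If $v\in S$, then $p_A(\lambda_v)=0$ and $m_A(\lambda_v)=0$, so the derivative vanishes. Thus (7) follows from (8). $\square$

**Theorem 3.1.** *There is a universal constant $C_0$ with the following property. Let $S$ be any non-empty subset of a real Hilbert space $\mathbb H$, and let $F:S\to\mathbb H$ satisfy* (t1) *and* (t2). *Then $F$ has a monotone $C_0L$-Lipschitz extension to $\mathbb H$.*

*Proof.* We may assume that $S$ has at least two points and, after dividing $F$ by $L$, that $L=1$. Put $k=2(2+\sqrt{C_1})^2$ and $C_0=k+2$.

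**Step 1: finite sets.** Let $S\subset V\subset\mathbb H$ be finite, and let $\iota$ be the identity map of $V$. Consider maps $\Phi$ from $V$ into the span of $V\cup F(S)$ that equal $F$ on $S$. For non-negative weights $\alpha,\beta$ on the pairs of distinct points of $V$, write $\|\Phi\|_\alpha^2=\sum_e\alpha_e\|\nabla_e\Phi\|^2$ and
$$\Theta(\alpha,\beta)=\inf_\Phi\Big\{\|\Phi\|_\alpha^2-C_0^2\|\iota\|_\alpha^2-\sum_e\beta_e\langle\nabla_e\Phi,\nabla_e\iota\rangle\Big\}.$$
We show that $\Theta\le0$.

Assume first that all weights are positive. Give the complete graph on $V$ the conductances $\kappa=\beta+k\alpha$. With $X,U,T$ as in (2), put
$$W=\iota-X,\qquad\Phi=U+W.$$
Then $W=0$ and $\Phi=F$ on $S$. Since $X$ and $U$ are harmonic,
$$Q:=\mathcal E(\Phi,\iota)=T+\mathcal E(W,W).$$
Both terms on the right are non-negative. Put $a=\|\iota\|_\alpha$. By Lemma 3.3 and $\alpha\le\kappa/k$,
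$$\|\Phi\|_\alpha\le\|X\|_\alpha+\sqrt{C_1T/k}+\|W\|_\alpha\le a+(2+\sqrt{C_1})\sqrt{Q/k}=a+\sqrt{Q/2}.$$
Moreover, $\sum_e\beta_e\langle\nabla_e\Phi,\nabla_e\iota\rangle\ge Q-ka\|\Phi\|_\alpha$. Therefore
$$\begin{aligned}\Theta(\alpha,\beta)&\le(1+k-C_0^2)a^2+(k+2)a\sqrt{Q/2}-Q/2\\&\le\Big(1+k+\tfrac14(k+2)^2-C_0^2\Big)a^2\le0.\end{aligned}$$

The function $\Theta$ is concave, and it is finite at positive weights by coercivity. Passing to the limit along segments gives $\Theta\le0$ at all non-negative weights.

Apply Lemma 2.2 to the functions $\|\nabla_e\Phi\|^2-C_0^2\|\nabla_e\iota\|^2$ and $-\langle\nabla_e\Phi,\nabla_e\iota\rangle$. Their maximum is continuous and coercive, so it attains a value at most $0$. This gives a monotone $C_0$-Lipschitz extension to $V$.

**Step 2: arbitrary sets.** Fix $x_0\in S$. For $v\in\mathbb H$, take the closed ball with centre $F(x_0)$ and radius $C_0\|v-x_0\|$, with its weak topology. The product of these balls is compact. Each of the constraints
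$$\Phi(x)=F(x)\ \ (x\in S),\qquad\|\Phi(v)-\Phi(w)\|\le C_0\|v-w\|,\qquad\langle\Phi(v)-\Phi(w),v-w\rangle\ge0$$
defines a closed subset of the product. Conditions (t1) and (t2) pass to subsets of $S$, so by Step 1 any finitely many constraints can be met. By compactness, all of them can be met together. $\square$

In the plane, the sufficient condition is also necessary, up to the value of $L$.

**Theorem 3.2.** *Let $S\subset\mathbb R^2$ be any non-empty set, and let $F:S\to\mathbb R^2$.*

(i) *If $F$ satisfies* (t1) *and* (1), *then it has a monotone $C_0L$-Lipschitz extension to $\mathbb R^2$.*

(ii) *If $F$ has a monotone $L$-Lipschitz extension to $\mathbb R^2$, then* (1) *holds with $100L$ in place of $L$.*

(iii) *Suppose that the restriction of $F$ to every set of at most three points has a monotone $L$-Lipschitz extension to $\mathbb R^2$. Then $F$ has a monotone $100\,C_0L$-Lipschitz extension to $\mathbb R^2$.*

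*Proof.* (i) Let $A_{xy}$ be the complex affine map that agrees with $F$ at $x$ and $y$. It is $L$-Lipschitz by (t1). For $z\ne x,y$, Newton's formula gives
$$F(z)-A_{xy}(z)=F[x,y,z]\,(z-x)(z-y).\tag{10}$$
Thus (1) implies (t2), and Theorem 3.1 applies.

(ii) Assume that $L=1$ and that $F$ is defined on the whole plane. Consider a triangle, possibly degenerate, with sides $0<a\le b\le c$. Both sides of (1) are unchanged by an isometric change of coordinates and by adding a constant to $F$. We may therefore take the vertices to be $0$, $c$ and $z=\theta c+ih$, with
$$|z|=a,\qquad0\le\theta\le\tfrac12,\qquad h\ge0,\qquad F(0)=0.$$

Write $F(c)=(\varepsilon+i\vartheta)c$, where $0\le\varepsilon\le1$ and $|\vartheta|\le1$. The map $F_1(w)=F(w)-i\vartheta w$ is $2$-Lipschitz and has the same numbers $q_{xy}$ as $F$. Put
$$\Pi=\Pi(0,c,z),\qquad\rho=\sqrt{a\Pi},\qquad F_1(z)=g_1+ig_2.$$
Since $\varepsilon c=s_{0c}\le\Pi$, we have $\varepsilon a\le\rho$. Also $\theta c\le a$, and
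$$q_{0z}=g_1\theta c+g_2h\in[0,a\Pi],\qquad q_{cz}=(\varepsilon c-g_1)(1-\theta)c+g_2h\in[0,c\Pi].$$
Solving these two equations gives
$$g_1c=q_{0z}-q_{cz}+(1-\theta)\varepsilon c^2,\qquad g_2h=(1-\theta)q_{0z}+\theta q_{cz}-\theta(1-\theta)\varepsilon c^2.$$
The first identity gives $|g_1|\le2\Pi$, and the Lipschitz bound gives $|g_1|\le2a$. Together with the second identity, this yields
$$|g_1|\le2\rho,\qquad|g_2|\,h\le2\rho^2.\tag{11}$$

Lemma 2.3, applied to $F_1$, gives $|F_1(\theta c)-\theta\varepsilon c|^2\le8\theta\varepsilon c^2\le8\rho^2$. Hence $|F_1(\theta c)|\le4\rho$ and $|g_2|\le2h+4\rho$. Multiplying by $|g_2|$ and using (11), we get
$$g_2^2\le4\rho^2+4\rho|g_2|,\qquad\text{so}\qquad|g_2|\le5\rho.$$
Therefore $|F(z)-A_{0c}(z)|=|F_1(z)-\varepsilon z|\le7\rho$. By (10) and $b\ge c/2$,
$$\big|F[0,c,z]\big|^2abc=|F(z)-A_{0c}(z)|^2\,\frac c{ab}\le98\,\Pi.$$

(iii) The hypothesis gives (t1). Part (ii), applied to each triple, gives (1) with constant $100L$. Now apply (i). $\square$

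**Remark 3.1.** For $n$ monotone data points in the plane, the theorem determines the best extension constant within a universal factor in $O(n^3)$ elementary operations. It also decides exactly whether an extension exists: one does if and only if $F[x,y,z]=0$ whenever $\Pi(x,y,z)=0$.

## 4. Theoretical application

We first consider fixed-point problems. A map $\mathcal S$ is a *pseudo-contraction* if $\mathrm{Id}-\mathcal S$ is monotone. Let $\Pi_{\mathcal S}$ denote the quantity $\Pi$ formed with $\mathcal S$.

**Corollary 4.1.** *Let $\mathbb K\subset\mathbb R^2$ be non-empty, and let $\mathcal S:\mathbb K\to\mathbb R^2$ be a Lipschitz pseudo-contraction. Then $\mathcal S$ extends to a Lipschitz pseudo-contraction of $\mathbb R^2$ if and only if there is $L$ such that, for all distinct $x,y,z\in\mathbb K$,*
$$\big|\mathcal S[x,y,z]\big|^2d_{xy}d_{yz}d_{zx}\le L\big(d_{xy}+d_{yz}+d_{zx}-\Pi_{\mathcal S}(x,y,z)\big).$$

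*Proof.* Apply Theorem 3.2 to $\mathrm{Id}-\mathcal S$. The second divided difference of $\mathrm{Id}$ is zero. $\square$

We next consider variational inequalities. These are the equilibrium problems with bifunction $f(x,y)=\langle\mathcal L(x),y-x\rangle$. A bifunction is *monotone* if $f(x,y)+f(y,x)\le0$. It is of *Lipschitz type*, as in [2], if there are $c_1,c_2>0$ with
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

**Corollary 4.2.** *Let $\mathbb K\subset\mathbb R^2$ be non-empty, and let $\mathcal L:\mathbb K\to\mathbb R^2$.*

(i) *The operator $\mathcal L$ has an extension whose bifunction is monotone and of Lipschitz type on $\mathbb R^2$ if and only if it satisfies* (t1) *and* (1) *for some $L$. One can then take $c_1=c_2=C_0L/2$.*

(ii) *Suppose that every restriction of $\mathcal L$ to at most three points has a $\mu$-strongly monotone $L$-Lipschitz extension to $\mathbb R^2$. Then $\mathcal L$ has a $\mu$-strongly monotone $(100\,C_0+1)L$-Lipschitz extension to $\mathbb R^2$.*

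*Proof.* (i) The bifunction is monotone exactly when the operator is. Moreover,
$$f(x,z)-f(x,y)-f(y,z)=\langle\mathcal L(x)-\mathcal L(y),z-y\rangle.$$
Optimizing over $z\in\mathbb R^2$ shows that the Lipschitz-type inequality on $\mathbb R^2$ is equivalent to $2\sqrt{c_1c_2}$-Lipschitz continuity. Now use Theorem 3.2.

(ii) Subtracting $\mu\,\mathrm{Id}$ from a $\mu$-strongly monotone $L$-Lipschitz map leaves a monotone $L$-Lipschitz map. Apply Theorem 3.2(iii) to $\mathcal L-\mu\,\mathrm{Id}$, add $\mu\,\mathrm{Id}$ back, and note that $\mu\le L$. $\square$

## 5. Illustrations

**Example 5.1.** (Two points do not suffice; compare [5, Proposition 3].) On $\mathbb K=[-1,1]\times[0,1]$ let
$$\mathcal L(x_1,x_2)=(2x_1x_2,\,-x_1^2).$$
This is the saddle operator of the convex–concave function $x_1^2x_2$, so it is monotone and Lipschitz on $\mathbb K$. Any two of its values are interpolated by a monotone complex affine map, with no larger Lipschitz constant.

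At the points $(-1,0)$, $(0,0)$, $(1,0)$, however, $\Pi=0$ and the second divided difference is $-i$. So $\mathcal L$ has no monotone Lipschitz extension to the plane.

**Example 5.2.** (Three points do not suffice if $\dim\mathbb H\ge3$.) Let $e_1,e_2,e_3$ be orthonormal, and put
$$S=\{\pm e_1,\pm e_2\},\qquad F(\pm e_1)=e_3,\qquad F(\pm e_2)=0.$$
On any three of these points, $F(x)=(\gamma+\langle g,x\rangle)e_3$ for some number $\gamma$ and some unit vector $g\in\operatorname{span}\{e_1,e_2\}$. The map
$$x\mapsto(\gamma+\langle g,x\rangle)e_3-\langle e_3,x\rangle g$$
extends these three values. Its linear part is skew and has norm one, so it is monotone and $1$-Lipschitz.

By Lemma 2.3, a monotone Lipschitz extension of all four values would equal both $e_3$ and $0$ at the origin. Hence none exists.

**Example 5.3.** (Points in general position.) Suppose that no three points of $S\subset\mathbb R^2$ are collinear, and that the second smallest angle of every triangle in $S$ is at least $\varphi>0$. Then every monotone $L$-Lipschitz map from $S$ to $\mathbb R^2$ has a monotone extension with Lipschitz constant at most $36\,C_0L/\sin\varphi$.

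To see this, take $L=1$ and use the notation of the proof of Theorem 3.2(ii). Then $h/a\ge\sin\varphi$. The estimates (11) use only the values at the three vertices. With $|g_2|\le2a$ they give $g_2^2\le4\rho^2a/h$, and hence
$$|F(z)-A_{0c}(z)|^2\le18\rho^2a/h.$$
Thus (1) holds with constant $36/\sin\varphi$.

The order $1/\sin\varphi$ cannot be improved. The data $F(0)=F(c)=0$, $F(z)=ia$ are monotone and $1$-Lipschitz. By Lemma 2.3, every monotone Lipschitz extension vanishes at $\theta c$, so its Lipschitz constant is at least $a/h$.

## Conclusion

In the plane, monotone Lipschitz extension from an arbitrary set is decided by triangles. Inequality (1), together with the two pairwise conditions, gives the best extension constant within a universal factor. Fewer points do not suffice, and the three-point principle holds in no higher dimension. In a general Hilbert space, (t1) and (t2) remain sufficient, with a constant that does not depend on the dimension.
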